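# THE OUTER ESTIMATE FOR THE MARGINAL FUNCTION OF ALMOST EVERY CONVEX PROGRAM IS EXACT AT ALL REGULAR POINTS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Decomposition methods and two-level design problems require the minimization of a marginal function

$$m(\omega):=\min\{f(\omega,x)\mid g(\omega,x)\in C\}.$$

Here $\omega\in R^r$, $x\in R^s$, $C=R^p_-\times\{0\}^q$, and $f,g$ are of class $C^1$. Put $L(\omega,x,y)=f(\omega,x)+\langle y,g(\omega,x)\rangle$. Let $S(\omega)$ be the solution set and $K(\omega,x)$ the set of Kuhn–Tucker multipliers. We call $(x,y)$ an *optimal pair* if $x\in S(\omega)$ and $y\in K(\omega,x)$. A point $\omega$ is *regular*, roughly speaking, if the solutions stay bounded and satisfy the Mangasarian–Fromovitz condition; the precise conditions are (**R**) and (**R'**) below. Near such a point $m$ is Lipschitz, and its Clarke subdifferential satisfies the outer estimate [8], [21]

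$$\partial m(\omega)\subset D(\omega):=\operatorname{conv}\{\nabla_\omega L(\omega,x,y)\mid x\in S(\omega),\ y\in K(\omega,x)\}.\tag{1.1}$$

Solving the program once yields an optimal pair. What an algorithm needs to know is whether

$$\nabla_\omega L(\omega,x,y)\in\partial m(\omega).\tag{1.2}$$

This can fail even for linear programs. If we minimize $\omega+\omega x_1+x_2$ subject to $|x_1|\le1$, $x_2\ge\pm\omega$, then $m(\omega)=\omega$, whereas $D(0)=[-1,3]$. The origin is *quasistationary*, that is $0\in D(0)$, but it is not stationary.

The known affirmative results mostly rest on uniqueness. Gauvin and Dubeau [8] need unique multipliers and Outrata [17] a unique solution. Dien and Luc [5] proved (1.2) for convex programs at "easy" points, where $S$ has a smooth selection through $x$, and recommended it elsewhere as a heuristic. Other methods produce one generalized gradient from auxiliary programs. Song and Barton [23] compute lexicographic derivatives [16], assuming a unique solution when the program is convex in $x$ only, and Khan and Yuan [14] treat two parameters. De Wolf and Smeers [4] study linear programs whose parameters are the matrix entries themselves.

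There are also generic results. For almost every perturbation, a single program is nondegenerate [24]. For a fixed convex family, (1.2) holds at almost every $\omega$; see [15], and [2] for the corresponding calculus. Both statements leave out a null set of parameters, which contains the kinks of $m$, where the minimizers often lie. A statement valid at all points was obtained by Jordan and Dimakis [13] for piecewise linear ReLU networks in general position. Generic smooth programs with one parameter were classified in [12].

We prove that for almost every convex problem *no regular parameter has to be left out*. Let the program be convex in $x$, and add $\langle t,x\rangle$ to the objective, or a constant $t$ to the constraints. For all $t$ outside countably many Lipschitz hypersurfaces, (1.1) is an equality at all regular points simultaneously (Theorem 3.1). Thus every optimal pair at such a point gives a generalized gradient, and every regular quasistationary point is stationary. The number of parameters is arbitrary, and solutions and multipliers may both remain nonunique. The data are only $C^1$, so Sard's theorem is not available. Under Clarke's nonsingularity condition, the result extends to generalized Jacobians of mappings defined by systems of saddle values (Theorem 3.2).

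Without convexity the answer depends on the smoothness. At regular points we obtain the following.

- For $C^1$ data and almost every perturbation $\langle\gamma,x\rangle+\tau|x|^2$ of $f$, (1.2) holds whenever the multiplier at $x$ is unique, or the constant rank condition holds at $x$, or $(x,y)$ satisfies the second order sufficient condition (Theorem 4.1).
- For $C^2$ data and almost every perturbation from an explicit space of polynomials, (1.1) is an equality at every quasistationary point. It can be strict only on a set of dimension at most $r-2$ (Theorem 4.2), and this bound is attained on a $C^2$-open set of problems (Proposition 4.1).
- For a residual set of $C^1$ perturbations of $f$, equality holds at every regular point (Theorem 4.3).

Section 2 contains the principle on which the almost-everywhere results are based. Sections 3 and 4 deal with the convex and the nonconvex case.

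## 2. Preliminary Results

We use the calculus of [3]. The Clarke derivative $\varphi^o(\omega;\cdot)$ is the support function of $\partial\varphi(\omega)$. For a locally Lipschitz mapping $v$, the set of limits of derivatives $\nabla v(\omega_k)$ with $\omega_k\to\omega$ is denoted by $\partial_Bv(\omega)$, and $\partial v(\omega)=\operatorname{conv}\partial_Bv(\omega)$. Both sets are nonempty, compact and upper semicontinuous in $\omega$. The closed unit ball is $\mathbb B$.

DEFINITION 2.1. A *Lipschitz hypersurface* in $R^d$ is a set $\{a+\varphi(a)e\mid a\in e^\perp\}$, where $e\ne0$ and $\varphi$ is Lipschitz. A set is *thin* if it can be covered by countably many Lipschitz hypersurfaces.

Thin sets have measure zero and are of the first category. A vector $\delta$ is *tangent* to a set $T$ at $t\in T$ if $t+\epsilon_k\delta_k\in T$ for some $\epsilon_k\downarrow0$ and $\delta_k\to\delta$. The following fact belongs to the classical theory of contingents ([22], Chapter IX).

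LEMMA 2.1. *Let $T\subset R^d$ be an arbitrary set. The points of $T$ at which some vector is not tangent to $T$ form a thin set.*

PROOF. For each such point $t$ there are a rational vector $e$ and a rational $\rho\in(0,|e|/2)$ such that $t+\epsilon\delta\notin T$ whenever $0<\epsilon<\rho$ and $|\delta-e|<\rho$. Fix $(e,\rho)$ and divide the corresponding points into countably many sets of diameter less than $\rho|e|/2$. The difference of two points of one of these sets never lies in the open cone generated by $\{\delta\mid|\delta-e|<\rho\}$. Hence this set is the graph of a Lipschitz function on a subset of $e^\perp$, and the function extends to all of $e^\perp$. The lemma is proved.

The next result is in the spirit of Fort's theorem on generic continuity [7]. However, it assumes nothing about the dependence on $t$, and its exceptional set is the same for all $\omega$.

PROPOSITION 2.1. *Let $O\subset R^r\times R^d$ be open. Let $\Gamma$ assign to each $(\omega,t)\in O$ a compact subset of a Euclidean space, and let $\Gamma(\cdot,t)$ be upper semicontinuous for each $t$. Then there is a thin set $E\subset R^d$ with the following property. For all $(\omega,t)\in O$ with $t\notin E$, all $\eta>0$ and all $\delta\in R^d$, there are an open ball $U\ni\omega$ and points*

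$$t_k=t+\epsilon_k\delta_k,\qquad\epsilon_k\downarrow0,\quad\delta_k\to\delta,$$

*such that $U\times\{t_k\}\subset O$ and*

$$\Gamma(\omega',t_k)\subset\Gamma(\omega,t)+\eta\mathbb B\qquad\text{for all }\omega'\in U\text{ and all }k.\tag{2.1}$$

PROOF. Let $U$ run through the open balls with rational center and radius, and $W$ through the finite unions of such balls in the range space. Put

$$T(U,W)=\{t\mid U\times\{t\}\subset O,\ \ \Gamma(\omega',t)\subset W\text{ for all }\omega'\in U\}.$$

Let $E$ be the union of the thin sets which Lemma 2.1 associates with these countably many sets. Given $(\omega,t)$ and $\eta$, compactness provides $W$ with $\Gamma(\omega,t)\subset W\subset\Gamma(\omega,t)+\eta\mathbb B$. By upper semicontinuity, $t\in T(U,W)$ for some $U\ni\omega$. If $t\notin E$, then $\delta$ is tangent to $T(U,W)$ at $t$, which is the assertion.

Convex programs will be reduced to saddle functions satisfying the following condition.

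(**S**) *$X$ and $Y$ are nonempty compact convex sets in Euclidean spaces. The function $L(a,x,y)$ is convex in $x$ and concave in $y$. Both $L$ and $\nabla_aL$ are continuous on $R^n\times X\times Y$.*

Put $V(a)=\min_X\max_YL(a,\cdot,\cdot)$. The saddle points form a nonempty compact convex set $Z(a)=S(a)\times K(a)$, which is upper semicontinuous in $a$. The comparisons of saddle values made below are those of the usual marginal value theorem [10].

LEMMA 2.2. *Under* (**S**), *$V$ is locally Lipschitz and*

$$\partial V(a)\subset\operatorname{conv}\nabla_aL(a,Z(a)).\tag{2.2}$$

*Moreover, on $S(a)\times K(a)$ the mapping $\nabla_aL(a,x,y)$ is affine in $x$ and affine in $y$.*

PROOF. For $x'\in S(a')$ and $y''\in K(a'')$ we have

$$V(a'')-V(a')\le L(a'',x',y'')-L(a',x',y'').$$

This gives the Lipschitz property. Taking $a''=a'+\epsilon w$ with $a'\to a$, $\epsilon\downarrow0$, we get $V^o(a;w)\le\max_{z\in Z(a)}\langle\nabla_aL(a,z),w\rangle$, which is (2.2).

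Fix $y\in K(a)$. The function $L(a,\cdot,y)$ is constant on $S(a)$, so $[L(a+\epsilon w,\cdot,y)-L(a,\cdot,y)]/\epsilon$ is convex on $S(a)$ for $\epsilon>0$. Its limit $\langle\nabla_aL(a,\cdot,y),w\rangle$ is therefore convex there. The same is true for $-w$, so the limit is affine. The argument for $y$ is symmetric, and the lemma is proved.

We shall also use Straszewicz's theorem: a compact convex set in a Euclidean space is the closed convex hull of its exposed points ([19], §18).

## 3. The Convex Case

We begin with saddle functions.

PROPOSITION 3.1. *Let $L(\omega,x,y)$ satisfy* (**S**). *Let $V_t$ and $Z_t=S_t\times K_t$ correspond either to the family $L_t=L+\langle t,x\rangle$ or to the family $L_t=L+\langle t,y\rangle$. Then, for all $t$ outside a thin set,*

$$\partial V_t(\omega)=\operatorname{conv}\nabla_\omega L(\omega,Z_t(\omega))\qquad\text{for every }\omega\in R^r.\tag{3.1}$$

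PROOF. The second family reduces to the first on passing to $-L$ and exchanging $x$ and $y$. For the first, let $E$ be given by Proposition 2.1 with $\Gamma(\omega,t)=\partial V_t(\omega)$.

Fix $t\notin E$ and $\omega$. Take an exposed point $\bar x$ of $S_t(\omega)$, a point $y\in K_t(\omega)$, a unit vector $w$ and $\eta>0$. Put $\alpha=V_t^o(\omega;w)+\eta$. Choose $\delta$ such that

$$\langle\delta,x-\bar x\rangle>0\qquad\text{for all }x\in S_t(\omega)\setminus\{\bar x\},$$

and let $t_k=t+\epsilon_k\delta_k$ satisfy (2.1).

Fix $\theta>0$ and put $\omega_k=\omega+\theta\epsilon_kw$. By (2.1) and the mean value theorem, for large $k$,

$$V_{t_k}(\omega_k)-V_{t_k}(\omega)\le\theta\epsilon_k\alpha.$$

Take $x_k\in S_{t_k}(\omega_k)$. Along a subsequence, $x_k$ tends to some $x_\theta\in S_t(\omega)$. Since $\max_YL_t(\omega,\bar x,\cdot)=V_t(\omega)\le L_t(\omega,x_k,y)$, we have

$$V_{t_k}(\omega)\le V_t(\omega)+\epsilon_k\langle\delta_k,\bar x\rangle,$$

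$$V_{t_k}(\omega_k)\ge L_{t_k}(\omega_k,x_k,y)\ge V_t(\omega)+\epsilon_k\langle\delta,x_\theta\rangle+\theta\epsilon_k\langle\nabla_\omega L(\omega,x_\theta,y),w\rangle+o(\epsilon_k).$$

The last three displays give

$$\langle\delta,x_\theta-\bar x\rangle+\theta\langle\nabla_\omega L(\omega,x_\theta,y),w\rangle\le\theta\alpha.$$

The first term is nonnegative and, by this inequality, is $O(\theta)$. Hence $x_\theta\to\bar x$ as $\theta\downarrow0$. Dropping that term and dividing by $\theta$, we obtain in the limit $\langle\nabla_\omega L(\omega,\bar x,y),w\rangle\le\alpha$.

As $\eta$ and $w$ are arbitrary, $\nabla_\omega L(\omega,\bar x,y)\in\partial V_t(\omega)$. By Straszewicz's theorem and the affinity in Lemma 2.2, this extends from exposed points to all of $S_t(\omega)$. Together with (2.2), this proves the proposition.

We now return to programs. In this section $C$ may be any closed convex cone in a Euclidean space, with polar cone $C^\circ$, so that semidefinite programs are included. The program is *convex* if $L(\omega,\cdot,y)$ is convex for all $\omega$ and all $y\in C^\circ$. The point $\omega$ is *regular* if

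(**R**) *the saddle points of $L(\omega,\cdot,\cdot)$ on $R^s\times C^\circ$ form a nonempty bounded set.*

These saddle points are exactly the optimal pairs. Condition (**R**) holds when $S(\omega)$ is nonempty and bounded and Robinson's constraint qualification is satisfied [26]. In particular it follows from the standing assumptions of [5].

THEOREM 3.1. *Let $f,g$ be of class $C^1$ and let the program be convex. Let $m_t$ and $D_t$ correspond to either one of the families*

$$\min\{f(\omega,x)+\langle t,x\rangle\mid g(\omega,x)\in C\},\qquad\min\{f(\omega,x)\mid g(\omega,x)+t\in C\}.$$

*Then, for all $t$ outside a thin set,*

$$\partial m_t(\omega)=D_t(\omega)$$

*at every regular point $\omega$ of the perturbed problem. In particular, at these points (1.2) holds for every optimal pair, and quasistationarity is equivalent to stationarity.*

PROOF. For $j=1,2,\dots$, apply Proposition 3.1 to the Lagrangian restricted to $j\mathbb B\times(C^\circ\cap j\mathbb B)$. Denote the values, the saddle sets and the exceptional set by $V_t^j$, $Z_t^j$ and $E_j$.

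Let $t\notin\bigcup_jE_j$, let $\omega$ be regular, and let $Z$ be the compact set of optimal pairs at $\omega$. Choose $j$ such that $|x|,|y|<j$ on $Z$. Clearly $Z\subset Z^j_t(\omega)$. By convexity, a restricted saddle point with $|x|,|y|<j$ is an unrestricted one. Thus $Z$ is both open and closed in the convex set $Z_t^j(\omega)$, and the two sets coincide.

By upper semicontinuity, the points of $Z_t^j(\omega')$ still satisfy $|x|,|y|<j$ for $\omega'$ near $\omega$. They are therefore optimal pairs, and $m_t=V_t^j$ near $\omega$. The theorem now follows from (3.1).

REMARK 3.1. The perturbation does not remove degeneracy. Minimize $\omega_1x_1+x_2+\langle t,x\rangle$ subject to $|x_1|\le1$, $x_2\ge\pm\omega_2$. For every small $t$, the solutions and the multipliers at $\omega=(-t_1,0)$ both fill segments, and $S$ has no continuous selection near this point. So the points which are not easy in the sense of [5] persist, but (1.2) holds at them.

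REMARK 3.2. If $f,g,C$ are semialgebraic, then so is the set of those $t$ for which the conclusion fails, by the Tarski–Seidenberg theorem. Being of measure zero, this set lies in an algebraic hypersurface.

For $C^1$ data, arbitrary Lipschitz hypersurfaces do occur in the exceptional set.

PROPOSITION 3.2. *Let $\Sigma\subset R^s$, $s\ge2$, be a Lipschitz hypersurface. There are a polytope $X\subset R^s$ and a $C^1$ function $L$ on $R^{2s-1}\times X\times[-1,1]$, affine in $x$ and in $y$, such that (3.1) fails for $L+\langle t,x\rangle$ whenever $t\in\Sigma$.*

PROOF. After a rotation, $\Sigma=\{(a,\varphi(a))\mid a\in R^{s-1}\}$, where $\varphi$ has Lipschitz constant $\kappa>0$ for the maximum norm. Whitney [25] constructed a $C^1$ function on $R^2$ whose critical values contain an interval. Patching together shifted copies, we get one for which every real number is a critical value. The product of $s-1$ such functions is a $C^1$ mapping $c':R^{2s-2}\to R^{s-1}$ which maps the closed set $\Xi=\{\nabla c'=0\}$ onto $R^{s-1}$.

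Let $\rho\ge0$ be a smooth function with zero set $\Xi$, and let $\chi$ be a smooth probability density supported in $[-1,1]^{s-1}$. Put

$$c_s(\xi)=\int\varphi(c'(\xi)+\rho(\xi)b)\chi(b)\,db+\kappa\rho(\xi).$$

Then $c_s\ge\varphi\circ c'$, with equality on $\Xi$. The function $c_s$ is $C^1$ off $\Xi$. It is also a Lipschitz function of $(c',\rho)$, whose derivative is continuous and vanishes on $\Xi$. Hence $c=(c',c_s)$ is $C^1$ everywhere.

Let $X=\operatorname{conv}\{0,\ e_s\pm\kappa e_i\ (i<s)\}$, $\omega=(\xi,\zeta)$ and

$$L(\omega,x,y)=-\langle c(\xi),x\rangle+\zeta y(1-x_s).$$

For $t=(a,\varphi(a))$, minimization over the vertices of $X$ gives

$$V_t(\xi,\zeta)=\min\{|\zeta|,\ \varphi(a)-c_s(\xi)-\kappa|a-c'(\xi)|_\infty\}.$$

The second entry is never positive, so $V_t$ does not depend on $\zeta$. On the other hand, $c(\xi)=t$ for some $\xi\in\Xi$. At $(\xi,0)$ every pair $(x,y)$ is a saddle point, and $\partial L/\partial\zeta=1$ for $(x,y)=(0,1)$. The proposition is proved.

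Marginal functions are often composed with one another, or linked by equations, and each use of a chain rule then adds another outer estimate. These estimates too are generically exact.

Let $L_1,\dots,L_N$ satisfy (**S**) on sets $X_j\times Y_j$, with parameter $a=(\omega,v)\in R^r\times R^N$. For $t=(b_j,\gamma_j,\beta_j)_{j\le N}$ consider the system

$$H_j(\omega,v,t):=\min_{x\in X_j}\max_{y\in Y_j}\{L_j(\omega,v,x,y)+b_j+\langle\gamma_j,x\rangle+\langle\beta_j,y\rangle\}=0,\quad j=1,\dots,N.\tag{3.2}$$

At a solution, let $Z_j=S_j\times K_j$ be the saddle sets. For $z\in Z_1\times\dots\times Z_N$, let $A(z)$ and $B(z)$ be the matrices with rows $\nabla_\omega L_j(a,z_j)$ and $\nabla_vL_j(a,z_j)$.

We call the solution *nonsingular* if every matrix whose $j$-th row lies in $\operatorname{conv}\nabla_vL_j(a,Z_j)$ for each $j$ is invertible. This property persists at nearby solutions. By (2.2) and Clarke's inverse function theorem ([3], §7.1), the solutions near a nonsingular one form the graph of a mapping $v_t(\omega)$ which is Lipschitz in $(\omega,t)$. Put $J(z)=-B(z)^{-1}A(z)$.

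THEOREM 3.2. *For all $t$ outside a thin set, at every nonsingular solution $(\omega,v)$ of (3.2),*

$$\partial v_t(\omega)=\operatorname{conv}\{J(z)\mid z\in Z_1\times\dots\times Z_N\}.\tag{3.3}$$

*Moreover, $J(z)\in\partial_Bv_t(\omega)$ if each $z_j$ is a pair of exposed points of $S_j$ and $K_j$.*

PROOF. By Cramer's rule, $\det B$ and $(\det B)B^{-1}A$ are affine in each row of $(A\ B)$. By nonsingularity, $\det B$ has constant sign on the matrices considered above. Consequently:

$(*)$ if each row of $(A\ B)$ is a convex combination of vectors $\nabla_aL_j(a,z_j)$, then $-B^{-1}A$ is a convex combination of the matrices $J(z)$ formed from the same points $z_j$.

Suppose that $v_t$ is differentiable at $\omega$, with derivative $P$. Since $H_j$ vanishes on the graph of $v_t$, its Clarke derivative with respect to $a$ is nonnegative in every direction $(w,Pw)$. By separation and (2.2), some element of $\operatorname{conv}\nabla_aL_j(a,Z_j)$ annihilates all these directions. Taking these elements as rows, we get $A+BP=0$. By $(*)$, $P$ lies in the right-hand side of (3.3). That set is upper semicontinuous, so the inclusion $\subset$ holds at every nonsingular solution, for every $t$.

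The nonsingular solutions $(\omega,v,t)$ are covered by countably many local graphs. Apply Proposition 2.1 to $\Gamma(\omega,t)=\partial_Bv_t(\omega)$ on each of them, and let $t$ avoid all the resulting thin sets. Fix a nonsingular solution $a=(\omega,v)$, pairs $\bar z_j=(\bar x_j,\bar y_j)$ of exposed points, and $\eta>0$. Choose affine functions

$$\ell_j(x,y)=\langle\gamma_j',x-\bar x_j\rangle+\langle\beta_j',y-\bar y_j\rangle$$

whose first term is positive on $S_j\setminus\{\bar x_j\}$ and whose second term is negative on $K_j\setminus\{\bar y_j\}$. Their coefficients, constant terms included, form a direction $\delta$. Let $t_k=t+\epsilon_k\delta_k$ satisfy (2.1).

We claim that if $a_k=a+o(\epsilon_k)$, then $H_j(a_k,t_k)=o(\epsilon_k)$, and any saddle points $(x_k,y_k)$ of the $j$-th problem at $(a_k,t_k)$ converge to $\bar z_j$. Indeed, the function in braces in (3.2) has changed by $\epsilon_k\ell_j+o(\epsilon_k)$, uniformly on $X_j\times Y_j$. Before the change it was nonnegative at $(x_k,\bar y_j)$ and nonpositive at $(\bar x_j,y_k)$. Hence

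$$\ell_j(x_k,\bar y_j)+o(1)\le H_j(a_k,t_k)/\epsilon_k\le\ell_j(\bar x_j,y_k)+o(1).$$

A cluster point $(x,y)$ of $(x_k,y_k)$ lies in $S_j\times K_j$, and so satisfies $0\le\ell_j(x,\bar y_j)\le\ell_j(\bar x_j,y)\le0$. It therefore equals $\bar z_j$, and the claim follows.

Apply the claim first with $a_k=a$. It shows that $(\omega,v)$ solves (3.2) for a parameter obtained from $t_k$ by changing the constants $b_j$ by $o(\epsilon_k)$. By local uniqueness and the Lipschitz property, $v_{t_k}(\omega)=v+o(\epsilon_k)$.

We may thus apply the claim with $a_k=(\omega,v_{t_k}(\omega))$. By the inclusion already proved, the nonempty sets $\partial_Bv_{t_k}(\omega)$ shrink to $J(\bar z)$. Now (2.1) yields $J(\bar z)\in\partial_Bv_t(\omega)+\eta\mathbb B$, and $\eta$ is arbitrary. This proves the last assertion.

Finally, by Straszewicz's theorem, Lemma 2.2 and $(*)$, every $J(z)$ lies in the closed convex hull of such matrices $J(\bar z)$. The theorem is proved.

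REMARK 3.3. Suppose that each $v_j$ is defined as a saddle value depending on $\omega,v_1,\dots,v_{j-1}$. Then $B$ is triangular with $-1$ on the diagonal, so all solutions are nonsingular. This covers finite compositions of $C^1$ functions, maxima, minima, norms, largest eigenvalues of symmetric matrices and values of matrix games. For almost every $t$, the formal chain rule then gives an element of the generalized Jacobian at every point, however the saddle points are chosen. Nonsingularity is also automatic for the value equations of a finite stochastic game with discount factor $\lambda<1$, since there $B=\lambda Q-I$ with $Q$ stochastic. Without perturbation, formal implicit differentiation may give a matrix outside the generalized Jacobian [1].

## 4. The Nonconvex Case

From now on $C=R^p_-\times\{0\}^q$, and no convexity is assumed. So that perturbations have no effect at infinity, we minimize only over the feasible points of a fixed closed ball $X\subset R^s$. The point $\omega$ is *regular* if

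(**R'**) *$S(\omega)$ is nonempty and contained in $\operatorname{int}X$, and the Mangasarian–Fromovitz condition holds at each of its points.*

Let $\mathcal T$ be a finite-dimensional linear space of $C^1$ perturbations $t=(\Delta f,\Delta g)$, to be added to $(f,g)$. We use the following known facts [8], [9], [21]. The set $O$ of pairs $(\omega,t)$ such that $\omega$ is regular for the perturbed problem is open. On $O$, the value $m_t(\omega)$ is locally Lipschitz in $(\omega,t)$, the set of optimal pairs is nonempty, compact and upper semicontinuous, and (1.1) holds.

Equality constraints are counted as active. For an optimal pair $(\bar x,\bar y)$ at $\omega$, consider the following conditions.

(**U**) *$K(\omega,\bar x)=\{\bar y\}$.*

(**J**) *Every linearly dependent family of active gradients $\nabla_xg_i(\omega,\bar x)$ remains dependent when $\bar x$ is replaced by any nearby $x$.*

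(**Q**) *$f(\omega,\cdot)$ and $g(\omega,\cdot)$ are $C^2$, and $\langle\nabla^2_{xx}L(\omega,\bar x,\bar y)h,h\rangle>0$ for every $h\neq0$ satisfying $\nabla_xg_i(\omega,\bar x)h\le0$ for all active $i$, with equality if $i>p$ or $\bar y_i>0$.*

Condition (**J**) is Janin's constant rank condition [11], with $\omega$ held fixed. Condition (**Q**) is the usual second order sufficient condition, whose connection with lower estimates of the optimal value is classical [20].

THEOREM 4.1. *Let $f,g$ be of class $C^1$, and let $\mathcal T$ contain all the perturbations $(\langle\gamma,x\rangle+\tau|x|^2,0)$. For all $t$ outside a thin subset of $\mathcal T$, the perturbed problem has the following property: at every regular point, (1.2) holds for each optimal pair satisfying one of* (**U**), (**J**), (**Q**).

PROOF. Apply Proposition 2.1 to $\Gamma(\omega,t)=\partial m_t(\omega)$ on $O$. Fix $t\notin E$, and write $f,g,L,m$ for the objects belonging to this $t$. Let $(\bar x,\bar y)$ be an optimal pair at a regular point $\omega$. Take a unit vector $w$ and $\eta>0$, and put $\alpha=m^o(\omega;w)+\eta$. We have to show that

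$$\langle\nabla_\omega L(\omega,\bar x,\bar y),w\rangle\le\alpha.\tag{4.1}$$

Let $\delta=(|x-\bar x|^2-|\bar x|^2,0)\in\mathcal T$, and let $t_k=t+\epsilon_k\delta_k$ satisfy (2.1). Put

$$\lambda_k=\epsilon_k(|\delta_k-\delta|+1/k)^{1/2},\qquad\omega_k=\omega+\lambda_kw.$$

Then $\lambda_k=o(\epsilon_k)$ and $t_k=t+\epsilon_k\delta+o(\lambda_k)$. By (2.1), for large $k$ every element of $\partial m_{t_k}(\omega_k)$ has scalar product at most $\alpha$ with $w$. By (1.1), the same is true of the $\omega$-gradient of the Lagrangian at some optimal pair $(x_k,y_k)$ for $(\omega_k,t_k)$.

The value at $(\omega,t+\epsilon_k\delta)$ is $m(\omega)-\epsilon_k|\bar x|^2$, and $m_{t_k}(\omega)$ differs from it by $o(\lambda_k)$. The mean value theorem and (2.1) give $m_{t_k}(\omega_k)\le m_{t_k}(\omega)+\alpha\lambda_k$. Therefore

$$f(\omega_k,x_k)+\epsilon_k|x_k-\bar x|^2\le m(\omega)+\alpha\lambda_k+o(\lambda_k).\tag{4.2}$$

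The point $x_k$ is also feasible for $(\omega_k,t_k-\epsilon_k\delta)=(\omega,t)+O(\lambda_k)$. Hence $f(\omega_k,x_k)\ge m(\omega)-O(\lambda_k)$, and (4.2) shows that $x_k\to\bar x$. Along a subsequence, $y_k\to y'\in K(\omega,\bar x)$, and

$$\langle\nabla_\omega L(\omega,\bar x,y'),w\rangle\le\alpha.\tag{4.3}$$

Under (**U**), this is (4.1).

For the other two cases, let $\sigma_k$ be the vector of slacks of $x_k$ in the problem $(\omega_k,t_k)$. Thus $\sigma_k\ge0$, and for large $k$ we have $\sigma_{k,i}=0$ whenever $i>p$ or $y'_i>0$. With $u=\nabla_\omega g(\omega,\bar x)w$,

$$g(\omega,x_k)=-\sigma_k-\lambda_ku+o(\lambda_k).\tag{4.4}$$

Assume (**J**). In view of (4.3), it suffices to prove $\langle\bar y-y',u\rangle\le0$. The vector $\bar y-y'$ is a linear relation among the active gradients. It is a sum of relations $\mu$ of minimal support whose nonzero entries have the same signs as the corresponding entries of $\bar y-y'$ [18].

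Take one such $\mu$, with support $I$. By (**J**) and minimality, $g_I(\omega,\cdot)$ has constant rank $|I|-1$ near $\bar x$. By the rank theorem, it maps a neighborhood of $\bar x$ into a $C^1$ hypersurface through $0$, with normal $\mu$ at $0$. Hence

$$\langle\mu,g(\omega,x_k)\rangle=o(|g_I(\omega,x_k)|)=o(|\sigma_{k,I}|+\lambda_k).$$

If $\mu_i<0$, then $i>p$ or $y_i'>0$, so $\sigma_{k,i}=0$. Thus $\langle\mu,\sigma_k\rangle\ge\kappa|\sigma_{k,I}|$ for some $\kappa>0$. Now (4.4) gives

$$\lambda_k\langle\mu,u\rangle\le-\kappa|\sigma_{k,I}|+o(|\sigma_{k,I}|+\lambda_k)\le o(\lambda_k).$$

So $\langle\mu,u\rangle\le0$. Summing over $\mu$, we obtain (4.1).

Finally assume (**Q**), and suppose that (4.1) is false. By (4.2) and (4.4), for some $\kappa>0$ and all large $k$,

$$L(\omega,x_k,\bar y)-L(\omega,\bar x,\bar y)+\langle\bar y,\sigma_k\rangle\le-\kappa\lambda_k.$$

The products $\bar y_i\sigma_{k,i}$ are nonnegative and $\nabla_xL(\omega,\bar x,\bar y)=0$. It follows that $x_k\ne\bar x$, and that $\lambda_k$ and these products are $O(|x_k-\bar x|^2)$. Let $h$ be a cluster point of $(x_k-\bar x)/|x_k-\bar x|$. By (4.4), $h$ satisfies the linear conditions in (**Q**). The last display gives $\langle\nabla^2_{xx}L(\omega,\bar x,\bar y)h,h\rangle\le0$, a contradiction. The theorem is proved.

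REMARK 4.1. If $g$ is affine in $x$, then (**J**) always holds, however the constraint matrix depends on $\omega$. So for any $C^1$ objective and almost every $(\gamma,\tau)$, (1.1) is an equality at all regular points.

We now drop the three conditions by perturbing the constraints as well.

THEOREM 4.2. *Let $f,g$ be of class $C^2$. Let $\mathcal T$ consist of the perturbations*

$$\Delta f=\pi_0(x)+\langle v,\omega\rangle,\qquad\Delta g_i=\pi_i(x),$$

*where $v\in R^r$ and the $\pi_i$ are polynomials of degree at most $2r+3$. For almost every $t\in\mathcal T$:*

(i) *$\partial m_t(\omega)=D_t(\omega)$ at every regular quasistationary point, so that all such points are stationary;*

(ii) *the set of regular points at which $\partial m_t(\omega)\ne D_t(\omega)$ is empty if $r=1$, and has Hausdorff dimension at most $r-2$ if $r\ge2$.*

PROOF. Below, $f,g,L$ denote the perturbed data. Call a solution *degenerate* if some family of at most $s$ active gradients is linearly dependent. Any other solution satisfies (**J**), because more than $s$ vectors in $R^s$ are always dependent. By Theorem 4.1, for almost every $t$ the inclusion (1.1) can be strict at a regular point only if there is a degenerate solution $x_1$. At such a solution,

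$$\nabla_xg_{i_0}(\omega,x_1)+\sum_{i\in I'}\mu_i\nabla_xg_i(\omega,x_1)=0,\tag{4.5}$$

where $i_0\notin I'$, all indices are active, and $|I'|\le s-1$.

We use the following count. Consider $l$ equations of class $C^1$ in $t$ and $n$ further unknowns, and suppose that their derivative with respect to $t$ is surjective. The solutions form a $C^1$ manifold of dimension $\dim\mathcal T+n-l$. Hence for almost every $t$ there is no solution if $n<l$. If $n\ge l$, then for almost every $t$ the solutions form a set of Hausdorff dimension at most $n-l$ ([6], 2.10.25).

Note also that the values and gradients of each $\pi_i$ can be prescribed arbitrarily at $N\le r+2$ distinct points $x_j$. For this it suffices to multiply the polynomials $\prod_{j'\ne j}|x-x_{j'}|^2$ by affine functions.

(i) Let $\omega$ be quasistationary, with a degenerate solution $x_1$. Apply Carathéodory's theorem, merge the pairs having the same $x$, and adjoin $x_1$ with weight zero if necessary. We obtain optimal pairs $(x_j,y_j)$, $j\le N\le r+2$, with distinct $x_j$ and active sets $I_j$, and weights $\theta_j$ of sum 1, such that

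$$g_{I_j}(\omega,x_j)=0,\qquad\nabla_xL(\omega,x_j,y_j)=0\qquad(j\le N),$$

$$f(\omega,x_j)=f(\omega,x_1)\quad(2\le j\le N),\qquad\sum_j\theta_j\nabla_\omega L(\omega,x_j,y_j)=0.$$

These are $\sum|I_j|+Ns+(N-1)+r$ equations in equally many unknowns $y_j\in R^{I_j}$, $x_j$, $\theta$, $\omega$. Equation (4.5) adds $s$ equations and at most $s-1$ unknowns.

The derivative with respect to $t$ is surjective. Indeed, $\nabla\pi_{i_0}(x_1)$ controls (4.5), after which $\pi_i(x_j)$, $\nabla\pi_0(x_j)$, $\pi_0(x_j)$ and $v$ control the four displayed groups, respectively. There are finitely many choices of $N$ and of the index sets. So for almost every $t$ none of these systems has a solution.

(ii) Let $x_1$ be a degenerate solution with active set $I$. Subtracting a multiple of (4.5) from the Kuhn–Tucker equation, we get $\nabla_xL(\omega,x_1,y)=0$ with $y$ supported in $I\setminus\{i_0\}$ and unrestricted in sign. Together with $g_I(\omega,x_1)=0$ and (4.5), this gives $|I|+2s$ equations in at most $r+s+(|I|-1)+(s-1)$ unknowns. The derivative with respect to $t$ is surjective as before, and $n-l\le r-2$. Projecting to the $\omega$-space completes the proof.

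The exceptional set in (ii) cannot be removed. We show this by unfolding an example of the type used by Gauvin and Tolle [9].

PROPOSITION 4.1. *Let $r\ge2$, $x=(\xi,z)\in X=\mathbb B\subset R^2$, and*

$$f=z,\qquad g_1=\xi^2-z,\qquad g_2=-\xi^2+\omega_1\xi+\omega_2-z,$$

*with $C=R^2_-$. For all data sufficiently $C^2$-close to these on $\mathbb B\times X$, the inclusion (1.1) is strict on a nonempty $(r-2)$-dimensional manifold of regular points.*

PROOF. For the given data, $\omega=0$ is regular and has the unique solution $x=0$. For nearby data and small $\omega$, the point $\omega$ is still regular and all solutions are near $0$.

Take the perturbed objective as the new coordinate $z$. By the implicit function theorem, near the origin the constraints become $z\ge a(\omega,\xi)$ and $z\ge b(\omega,\xi)$, where $a,b$ are $C^2$-close to $\xi^2$ and $-\xi^2+\omega_1\xi+\omega_2$. This rewriting changes neither $m$ nor $D$, and the multipliers now satisfy $y_1+y_2=1$. We may assume that $1\le a_{\xi\xi}\le5/2$ and $b_{\xi\xi}\le-3/2$.

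For the given data, the system

$$a_\xi=0,\qquad b_\xi=0,\qquad a=b$$

has a nonsingular derivative in $(\omega_1,\omega_2,\xi)$ at the origin. So its solutions near the origin form a $C^1$ graph over $(\omega_3,\dots,\omega_r)$, for the perturbed data as well. Let $\Omega$ be the projection of this graph to the $\omega$-space. For $\omega\in\Omega$, the corresponding $\xi$ minimizes $a$, hence also $\max(a,b)$, and $(0,1)$ is a multiplier. Thus $D(\omega)$ contains a vector whose second coordinate is close to 1.

Now let $\omega\notin\Omega$ be small, and suppose that an optimal pair has $y_2>2/3$. Both constraints are active, since the strictly concave function $b(\omega,\cdot)$ has no local minimum. With $\sigma=b_\xi-a_\xi$, the Kuhn–Tucker equation gives $a_\xi=-\sigma y_2$ and $b_\xi=\sigma y_1$. The number $\sigma$ is small, and it is nonzero because $\omega\notin\Omega$. When $\xi$ is replaced by $\xi+\sigma/2$, the increments of $a$ and $b$ are at most

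$$\sigma^2\Big(\frac5{16}-\frac{y_2}2\Big)<0\qquad\text{and}\qquad\sigma^2\Big(\frac{y_1}2-\frac3{16}\Big)<0.$$

This contradicts optimality. Hence $y_2\le2/3$ off $\Omega$, and by (1.1) we have $\partial m/\partial\omega_2\le3/4$ almost everywhere near the origin. The same bound holds for the second coordinate of every generalized gradient there, including those at points of $\Omega$. The proposition is proved.

In the $C^1$ topology this obstruction disappears.

THEOREM 4.3. *Let $f,g$ be of class $C^1$. For all $\varphi$ in a residual subset of $C^1(X)$, the problem with objective $f(\omega,x)+\varphi(x)$ satisfies (1.1) with equality at every regular point.*

PROOF. Take a rational open ball $U$ on which the problem is feasible, a rational vector $w$ and a rational number $\alpha$. Let $T(U,w,\alpha)$ be the set of those $\varphi$ for which

$$m_\varphi(\omega'+\epsilon w)-m_\varphi(\omega')\le\alpha\epsilon\qquad\text{whenever }\epsilon>0\text{ and }\omega',\ \omega'+\epsilon w\in U.$$

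Since $|m_\varphi-m_\psi|\le\max_X|\varphi-\psi|$, this set is closed, so its boundary is nowhere dense. Let $\varphi$ avoid all these boundaries, and let $L$ be the Lagrangian of the corresponding problem.

Let $(\bar x,\bar y)$ be an optimal pair at a regular point $\omega$. Take rational $w$ and $\alpha$ with $\alpha>m^o_\varphi(\omega;w)$. For some $U\ni\omega$, the function $\varphi$ belongs to $T(U,w,\alpha)$, and hence to its interior. Put

$$\kappa(\rho)=\max\{|\nabla_xL(\omega,x,\bar y)|\mid x\in X,\ |x-\bar x|\le\rho\},\qquad\psi(x)=\int_0^{|x-\bar x|}\min\{\eta,\kappa(\rho)+\rho\}\,d\rho.$$

The function $\kappa$ is continuous and $\kappa(0)=0$. So $\psi$ belongs to $C^1(X)$ and has norm $O(\eta)$. Fix $\eta>0$ so small that $\varphi+\psi\in T(U,w,\alpha)$.

We have $\psi(\bar x)=0$ and $\psi>0$ elsewhere. Thus $\bar x$ is the only solution at $\omega$ for the perturbation $\varphi+\psi$, and the solutions $x_\epsilon$ at $\omega+\epsilon w$ tend to $\bar x$ as $\epsilon\downarrow0$. Moreover, $L(\omega,x,\bar y)+\psi(x)\ge L(\omega,\bar x,\bar y)$ for $x$ near $\bar x$. Therefore

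$$m_{\varphi+\psi}(\omega+\epsilon w)\ge L(\omega+\epsilon w,x_\epsilon,\bar y)+\psi(x_\epsilon)\ge m_{\varphi+\psi}(\omega)+\epsilon\langle\nabla_\omega L(\omega,\bar x,\bar y),w\rangle+o(\epsilon).$$

It follows that $\langle\nabla_\omega L(\omega,\bar x,\bar y),w\rangle\le\alpha$. As $w$ and $\alpha>m^o_\varphi(\omega;w)$ are arbitrary rationals, (1.2) holds. The theorem is proved.

REMARK 4.2. Our theorems concern perturbed problems and do not decide whether one given problem is exceptional. For $C^2$ nonconvex data, we also give no formula for $\partial m$ on the set left out in Theorem 4.2(ii). There Theorem 4.1 provides only an inner estimate.
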